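# When Does One Quantile Force Rank Preservation in Failure-Time Regression with Time-Dependent Covariates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantile regression coefficient is often read as the effect on the individuals at that quantile. This reading needs rank preservation, which a single-quantile model with fixed covariates does not imply. We ask whether the model of Gorfine, Goldberg and Ritov for time-dependent covariates implies it, when subjects have their own regression coefficients with an arbitrary distribution. The answer depends only on the geometry of the finite set of covariate values. One quantile forces rank preservation if and only if no linear image of this set with two or more points is in convex position. For a scalar treatment, three doses suffice and two do not. When the condition holds, a two-arm comparison with right-censored data bounds the proportion of rank changes at the rate $n^{-1/4}$, and no design does better. When it fails, no study with bounded follow-up can certify rank preservation in general.

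*Keywords:* quantile regression; time-dependent covariates; rank preservation; random coefficients; minimax rate.

## 1. Introduction

Quantile regression compares distributions. Turning this comparison into a statement about patients requires that they keep their ranks when the treatment changes. This assumption is strong and often implausible (Heckman et al., 1997), and with time-independent covariates a correct model for one quantile does not imply it. For example, let $-\log T=B_0+B'x$, with Gaussian subject-specific coefficients. Median regression then holds exactly at every $x$, however much the effect varies between subjects.

For time-dependent covariates, Robins and Tsiatis (1992) let the current covariate value set the speed of a clock, with failure occurring when the clock runs out. Gorfine, Goldberg and Ritov (2017) required this description to be correct at one quantile only, leaving the rest of the distribution unspecified. Chu et al. (2025) proposed another class of quantile models for such covariates. Brathovde et al. (2024) and Liu (2026) discuss what acceleration factors say about heterogeneous individuals. That a rank-preserving clock yields a clock formula for each quantile is known from work on fatigue (Cartiaux et al., 2023). We study the converse, at a single quantile.

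The closest results either use much more than one quantile or give only an average. For integrable variables, additivity of all quantiles characterizes comonotonicity (Cheung, 2010), and additivity of their average over a tail characterizes a common tail event (Wang and Zitikis, 2021). The law of random coefficients can be recovered from entire conditional distributions (Beran and Hall, 1992), at rates that can be logarithmic when the regressors are bounded (Gaillac and Gautier, 2022). Covariate-based tests of rank invariance examine necessary conditions only (Dong and Shen, 2018; Frandsen and Lefgren, 2018). The derivative of a single quantile equals the *mean* effect among the subjects at that quantile (Gouriéroux et al., 2000; Hoderlein and Mammen, 2007). We start from an integrated form of this last identity, and determine exactly when it forces all those subjects to have the *same* effect. We know of no earlier result of this kind.

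The Stanford heart transplant analysis of Gorfine et al. motivates the question. They read their median fit as saying that a patient of median survival, aged 53 and with mismatch score 1.8, would have lived about half as long after the transplant date without the operation. Does such a statement follow from the model? Section 4 gives a population in which the median model holds exactly with this factor, although four ninths of the patients gain nothing and the others gain tenfold. For a treatment that moves among three doses, however, the individual reading does follow from the model.

## 2. Model and Rank Preservation

### 2.1. The model

Let the covariate process $X(t)$ take values in a set $\mathcal X=\{x_1,\dots,x_k\}\subset\mathbb R^p$ that is not contained in a hyperplane, and let $\bar X$ denote its path. We identify functions on $\mathcal X$ with vectors in $\mathbb R^k$. Each subject has a random rate function $R\in(0,\infty)^k$, independent of $\bar X$, and fails at the time $T$ that solves

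$$\int_0^T R\{X(t)\}\,dt=1. \tag{1}$$

Equation (1) also gives the subject's failure time under every other path. Under the constant path $x_j$ it is $T_j=1/R_j$.

We assume that $R$ lies in a Borel set $\mathcal R\subset(0,\infty)^k$ that is closed under multiplication by positive constants. Its distribution is arbitrary. The main case is the class $\mathcal R_{\exp}$ of functions

$$r_\beta(x)=\exp(\beta_0+\gamma'x),\qquad \beta=(\beta_0,\gamma')'\in\mathbb R^{p+1}.$$

Then $R(x)=\exp(B_0+B'x)$ for a random vector $(B_0,B)$. The rank-preserving Robins–Tsiatis model is the case of constant $B$.

Fix $q\in(0,1)$ and $r\in\mathcal R$. The quantile model is

$$\operatorname{pr}(T\le\theta\mid\bar X)=q,\qquad\text{where}\quad\int_0^{\theta}r\{X(t)\}\,dt=1. \tag{2}$$

For $r=r_{\beta^o}$ this is the model of Gorfine et al.

Let $a_j$ be $r_j$ times the time spent at $x_j$ during $[0,\theta]$. The vector $a$ lies in the probability simplex $\mathcal S$. With $D_j=R_j/r_j-1$,

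$$a'D=\int_0^\theta R\{X(t)\}\,dt-1=\int_T^\theta R\{X(t)\}\,dt, \tag{3}$$

so $T\le\theta$ if and only if $a'D\ge0$.

We suppose that the paths vary enough for $a$ to fall with positive probability in every subset of $\mathcal S$ of positive Lebesgue measure. This holds, for example, if $X$ visits $x_1,\dots,x_k$ in order with independent exponential holding times. Then (2) implies

$$\operatorname{pr}(a'D\ge0)=q\quad\text{for almost every fixed } a\in\mathcal S. \tag{4}$$

We say that a subject *crosses* if $D$ has both a positive and a negative coordinate. By (3), these are the subjects who fail before $\theta$ under one path and after $\theta$ under another. *Rank preservation at level $q$* means that crossing has probability zero.

### 2.2. When one quantile is enough

Call $r$ *extreme* in $\mathcal R$ if, whenever $r$ is a finite sum of members of $\mathcal R$, every term is proportional to $r$.

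**Theorem 1.**

1. *If $r$ is extreme and (4) holds, then ranks are preserved at level $q$. Moreover, almost surely, for every path with $\min_j a_j>0$,*
$$\frac{\|D\|_\infty}{1+\|D\|_\infty}\le\frac{\max_jr_j}{\min_ja_j}\,|T-\theta|. \tag{5}$$

2. *Suppose that $r$ is not extreme, and let $s_0\ge1$. Let $F$ be a distribution function on $(0,\infty)$ with $F(1)=q$, $F(s_0)<1$, and a density bounded away from zero on $(0,s_0]$. Then there is a distribution on $\mathcal R$ under which crossing has positive probability and, for every fixed path,*
$$\operatorname{pr}\Big[\int_0^Tr\{X(t)\}\,dt\le s\Big]=F(s),\qquad 0\le s\le s_0. \tag{6}$$

Part 1 needs no moments or densities. Inequality (5) justifies the individual reading: on a path that visits every covariate value, a subject who fails near the $q$th quantile has a rate function near $r$. Part 2 shows that there is no intermediate case. If one quantile does not force rank preservation, neither does the accelerated failure time model over any bounded period.

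For log-linear rates, extremality is a geometric property. A finite set is in *convex position* if each of its points is a vertex of its convex hull. Call $\mathcal X$ *rigid* if no image of $\mathcal X$ under a linear map has at least two points and is in convex position.

**Theorem 2.** *For any $r\in\mathcal R_{\exp}$, the following are equivalent.*

1. *The set $\mathcal X$ is rigid.*
2. *The function $r$ is extreme in $\mathcal R_{\exp}$.*
3. *For every $M>0$ there are $u^-,u^+\in\mathcal S$ and $c_0>0$ such that*
$$\sum_{j=1}^k(u_j^+-u_j^-)\exp(b'x_j)\ge c_0|b|^2\qquad\text{whenever }|b|\le2M. \tag{7}$$

All theorems are proved in the Appendix.

A set of scalar doses is rigid exactly when $k\ge3$. Any set containing an interior point of its convex hull is rigid, since linear maps preserve relative interiors. An interior point is not necessary: $\{(0,0),(1,0),(2,0),(0,1),(0,2)\}$ is rigid, since every nonzero linear image contains three collinear points. In contrast, a set with a binary coordinate is never rigid, and neither is a set of points $(x,x^2)$.

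The positive result extends to a convex covariate range when (2) holds along all step paths. It suffices to apply it to the collinear triples $\{x,(x+y)/2,y\}$, with $x$ and $y$ in a countable dense set.

Theorem 1 also shows that individual rates need not be exactly log-linear. Take three or more scalar doses, let $r$ be log-linear, and let $\mathcal R$ consist of all log-convex functions. If $r=\sum_i\Theta_i$, the ratios $\Theta_i/r$ are convex and have a constant sum, so each is affine on $\mathcal X$. A positive nonconstant affine function is strictly log-concave, so each ratio is constant and $r$ is extreme. Some restriction on individual rates is indispensable, because no $r$ is extreme in $(0,\infty)^k$.

## 3. Estimation and Asymptotic Properties

### 3.1. The estimation procedure

From now on $\mathcal R=\mathcal R_{\exp}$, and we do not assume that (2) holds. Let $Q_j$ be the $q$th quantile of $T_j$, and define

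$$\pi=\operatorname{pr}\{\text{the indicators } I(T_j\le Q_j),\ j=1,\dots,k,\text{ are not all equal}\}.$$

This is the proportion of subjects whose side of the $q$th quantile depends on the treatment. We seek an upper confidence limit for $\pi$ that is valid whether or not the quantile model holds, and is small when it does. For each subject we observe the assigned path, $Y=\min(T,C)$ and $\Delta=I(T\le C)$. The censoring time $C$ has survival function $G$.

Let $\mathcal X$ be rigid. Let $\mathcal B$ be a compact set of coefficients with $|\gamma|\le M$, and take $u^\pm$ from (7). For $\mathcal X=\{-1,0,1\}$ one may use $u^-=(0,1,0)$ and $u^+=(1/2,0,1/2)$.

For $\beta\in\mathcal B$, define a plus arm and a minus arm as follows. Draw $J$ uniformly from $\{1,\dots,k\}$ and, independently, $\lambda$ uniformly from $(0,1)$. Put

$$a=(1-\lambda)e_J+\lambda u^\pm,$$

where $e_J$ is the $J$th unit vector. Hold the subject at $x_j$ for time $a_j/r_\beta(x_j)$, for $j=1,\dots,k$ in turn, and at $x_k$ afterwards. Let $\theta=\sum_ja_j/r_\beta(x_j)$, and let $p^\pm(\beta)$ be the probability that $T\le\theta$ in the corresponding arm.

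The procedure uses at most $n$ subjects, in two stages. Put $\tilde y=3\max_{\beta\in\mathcal B,\,j}1/r_\beta(x_j)$.

In the first stage, assign $\lfloor n/(3k)\rfloor$ subjects to each constant path. Let $\hat Q_j$ be the Kaplan–Meier $q$th quantile, truncated at $\tilde y$. Choose $\hat\beta\in\mathcal B$ to minimize $\max_j|\log\{r_\beta(x_j)\hat Q_j\}|$.

In the second stage, assign $m=\lfloor n/3\rfloor$ new subjects to each arm defined by $\hat\beta$. Using the weighting of Ying et al. (1995), compute

$$\hat p^\pm=1-\frac1m\sum_{i\in\text{arm}\,\pm}\frac{I(Y_i>\theta_i)}{\hat G^\pm(\theta_i)},$$

where $\hat G^\pm$ is the Kaplan–Meier estimator of $G$ in that arm and $0/0=0$. The confidence limit is

$$\hat\pi=k\big(|\hat p^--q|+K_2n^{-1/2}\big)+K_1\big\{\max(\hat p^+-\hat p^-,0)+2K_2n^{-1/2}\big\}^{1/2}, \tag{8}$$

with constants $K_1$ and $K_2$ supplied by the next two theorems.

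### 3.2. Asymptotic properties

For $L\ge1$, let $\mathcal P$ be the class of distributions that satisfy the following conditions.

- **(A1)** $R(x)=\exp(B_0+B'x)$, with $|B|\le M$.
- **(A2)** Each $\log T_j$ has a density that is at most $L$ everywhere, and at least $1/L$ within distance $1/L$ of $\log Q_j$.
- **(A3)** $C$ has a continuous distribution and is independent of $R$ and of the assignment. Both $G(\tilde y)$ and $\operatorname{pr}(\min_jT_j>\tilde y)$ are at least $1/L$.

The joint distribution of $(B_0,B)$ may be singular. Let $\mathcal P_0$ be the subclass in which (4) holds with $r=r_{\beta^o}$ for some $\beta^o\in\mathcal B$.

**Theorem 3.** *Let $\mathcal X$ be rigid. There is a constant $K_1$, depending only on $\mathcal X$, $M$, $L$ and $c_0$, such that under (A1) and (A2), for every $\beta\in\mathcal B$, we have $p^+(\beta)\ge p^-(\beta)$ and*

$$\pi\le k\,|p^-(\beta)-q|+K_1\{p^+(\beta)-p^-(\beta)\}^{1/2}. \tag{9}$$

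Thus two observable failure probabilities bound a feature of the joint distribution of $(T_1,\dots,T_k)$. In particular, if (2) holds to within $\varepsilon$ along every path for some $\beta\in\mathcal B$, then $\pi\le k\varepsilon+K_1(2\varepsilon)^{1/2}$.

For the lower bounds we allow any *sequential design*, in which each subject's path is chosen from the earlier records and external randomization. Fix $\alpha\in(0,1/4)$. A statistic $\tilde\pi$ is *honest* if $\operatorname{pr}(\pi\le\tilde\pi)\ge1-\alpha$ throughout $\mathcal P$.

Fix also $\beta^o\in\mathcal B$ and a continuous $G$ with $G(\tilde y)>0$. Let $P_0$ be the exponential accelerated failure time model $R=r_{\beta^o}/V$, where $V$ is exponential with $\operatorname{pr}(V\le1)=q$. Under $P_0$, $\pi=0$.

**Theorem 4.**

1. *Let $\mathcal X$ be rigid. There are constants $K_2$ and $K_3$ such that, for all large $n$, $\hat\pi$ is honest and*
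$$\inf_{\mathcal P_0}\operatorname{pr}(\hat\pi\le K_3n^{-1/4})\ge1-2\alpha.$$

2. *Let $M$ and $L$ be sufficiently large. There is $c>0$ such that every honest $\tilde\pi$, from any sequential design with $n$ subjects, satisfies*
$$P_0(\tilde\pi\ge cn^{-1/4})\ge1-2\alpha.$$

3. *Suppose that $\mathcal X$ is not rigid and that $C$ is bounded under $P_0$. Let $M$ and $L$ be sufficiently large. There is $c>0$ such that, for every $n$, every such $\tilde\pi$ satisfies*
$$P_0(\tilde\pi\ge c)\ge1-\alpha.$$

Under bounded follow-up, the optimal rate is therefore $n^{-1/4}$ for every rigid set, in any dimension, and there is no convergence for any other set. Part 1 also gives a test of the quantile model. Rejecting when $\hat\pi>K_3n^{-1/4}$ has size at most $2\alpha$, and power at least $1-\alpha$ against every member of $\mathcal P$ with $\pi>K_3n^{-1/4}$.

## 4. Example: The Stanford Heart Transplant Design

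Let $X(t)=I(t\ge W)$, where $W$ is the waiting time for a donor. The set $\{0,1\}$ is not rigid, and adding age or mismatch score does not remove the binary coordinate.

Suppose that the untreated lifetime $e^{-B_0}$ is uniform on $(0,1)$ and independent of $B$. The probability of failure after time $t_0$ without a transplant and time $t_1$ with one is

$$E\min(1,t_0+e^Bt_1).$$

Let $e^B$ equal $1$ with probability $4/9$ and $1/10$ with probability $5/9$. The failure probability is then $t_0+t_1/2$ whenever this is at most $1/2$. So (2) holds exactly, with $e^\gamma=1/2$, for all waiting times and all $q\le1/2$. The coefficient suggests that transplantation doubles residual life. In fact it leaves residual life unchanged or multiplies it by ten, and $\pi=4/9$ at the median.

The sign can also mislead. Let $e^B$ equal $1.05$ with probability $0.9$ and $0.05$ otherwise. Then (2) holds with $e^\gamma=0.95$ for all $q\le0.9$. Every one of these quantiles shows a benefit, while 90% of patients are harmed by treatment.

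Now take three doses, $\mathcal X=\{-1,0,1\}$. Let $B_0$ be standard normal, and let $B=\pm\delta$ with equal probabilities, independently of $B_0$. Along constant paths, median regression holds with $\beta=0$, although $\pi=2\Phi(\delta)-1$. A path that spends half of $[0,1]$ at each of $-1$ and $1$ gives

$$\operatorname{pr}(T\le1)=\Phi(\log\cosh\delta)>1/2.$$

The time-dependent path reveals heterogeneity that the constant-path medians conceal. The discrepancy has order $\delta^2$ while $\pi$ has order $\delta$, which explains the square root in (9).

## 5. Summary

Among populations of individual clocks, the single-quantile model of Gorfine et al. implies rank preservation exactly when its rate function is extreme. For log-linear rates, this means that the covariate set is rigid. The coefficient then describes the individuals at that quantile, and rank preservation can be certified from censored data at the optimal rate $n^{-1/4}$. With a binary treatment, the individual reading remains an additional assumption.

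These conclusions rest on (1), on the restriction $R\in\mathcal R$, and on the independence of $R$ and $\bar X$. Theorem 1 applies to any sufficiently varied paths, whereas the confidence limit (8) requires paths assigned by the investigator. We have not optimized its constants, and it may be conservative in moderate samples.

## Appendix

### Proof of Theorem 1

*Part 1:* Define $\varphi(a)=\prod_ja_j^2e^{-a_j}$ on $(0,\infty)^k$, and $\varphi=0$ elsewhere. This function is continuously differentiable, it and its gradient decay exponentially, and $\int\nabla\varphi\,da=0$.

For $D\ne0$, let $N=D/|D|$, and let $w(D)$ be the surface integral of $\varphi$ over the hyperplane $a'D=0$. For $D=0$, put $N=0$ and $w=0$. Integration in orthonormal coordinates with first axis $N$ gives

$$\int I(a'D\ge0)\nabla\varphi(a)\,da=-w(D)N,$$

and this identity also holds for $D=0$. In particular, $w$ is bounded. For $D\neq0$, the hyperplane meets $(0,\infty)^k$ exactly when $D$ has coordinates of both signs. Hence $w(D)>0$ if and only if the subject crosses.

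By homogeneity, (4) holds for almost every $a\in(0,\infty)^k$. Fubini's theorem gives

$$-E\{w(D)N\}=\int\operatorname{pr}(a'D\ge0)\nabla\varphi(a)\,da=q\int\nabla\varphi(a)\,da=0.$$

Suppose that crossing has positive probability. Reweighting the law of $R$ by $w(D)/E\{w(D)\}$ gives a distribution on the crossing members of $\mathcal R$ under which $N$ has mean zero.

The mean of a bounded random vector lies in the convex hull of any set that carries its law. Indeed, otherwise the set lies on one side of a hyperplane through the mean, that hyperplane then carries the law, and induction on the dimension applies. There are therefore finitely many crossing $R^{(i)}\in\mathcal R$ and constants $c_i>0$ with

$$\sum_ic_i(R^{(i)}/r-1)=0.$$

After scaling so that $\sum_ic_i=1$, this reads $r=\sum_ic_iR^{(i)}$. A crossing rate function is not proportional to $r$, so extremality is contradicted.

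For a subject who does not cross, $|a'D|=\sum_ja_j|D_j|$. By (3),

$$\min_ja_j\,\|D\|_\infty\le|a'D|\le|T-\theta|\,\max_jr_j\,(1+\|D\|_\infty),$$

which is (5).

*Part 2:* The construction is an exact form of the familiar additivity of tails of index one (Barbe et al., 2006). Write $r=\sum_{i=1}^l\Theta_i$, where $\Theta_i\in\mathcal R$ and $\Theta_1$ is not proportional to $r$. Let $f$ be the density of $F$. Choose $\epsilon>0$ so small that $f\ge\epsilon$ on $(0,s_0]$ and

$$\kappa=1-\frac{(l-1)\epsilon s_0}{1-F(s_0)}>0.$$

For each $i$, give mass $\epsilon s_0$ to subjects with $R=\Theta_i/V$, where $V$ is uniform on $(0,s_0)$. The remaining subjects have $R=r/V$, where $V$ has subdensity $f-\epsilon$ on $(0,s_0]$ and $\kappa f$ on $(s_0,\infty)$. The masses sum to one.

Fix a path and a time $t$ with $s=\int_0^tr\{X(v)\}\,dv\le s_0$. The numbers $s_i=\int_0^t\Theta_i\{X(v)\}\,dv$, $i=1,\dots,l$, are nonnegative and sum to $s$. Hence

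$$\operatorname{pr}(T\le t)=\sum_{i=1}^l\epsilon s_i+F(s)-\epsilon s=F(s),$$

which is (6). The vector $\Theta_1/r$ is nonconstant, with coordinates in $(0,1)$. A subject of the first type crosses whenever $V$ lies strictly between its smallest and largest coordinates, and this has positive probability. ∎

### Proof of Theorem 2

*1 implies 3:* Let $g_t(y)=(e^{ty}-1-ty)/t^2$ for $t>0$, and $g_0(y)=y^2/2$. These functions are strictly convex in $y$ and jointly continuous in $(t,y)$. The set

$$\mathcal G=\big\{(g_t(v'x_j))_{j=1}^k:\ |v|=1,\ 0\le t\le2M\big\}$$

is compact, and so is its convex hull. Let $\mathcal A\subset\mathbb R^k$ be the subspace of affine functions on $\mathcal X$.

Suppose that the convex hull of $\mathcal G$ meets $\mathcal A$. Then, for some $l\ge1$ and $c_i>0$,

$$\sum_{i=1}^lc_ig_{t_i}(v_i'x)=\zeta_0+\zeta'x\qquad(x\in\mathcal X).$$

The linear map $x\mapsto(v_1'x,\dots,v_l'x,\zeta'x)$ sends $\mathcal X$ into the graph of the strictly convex function $y\mapsto\sum_ic_ig_{t_i}(y_i)-\zeta_0$. The image is thus in convex position. It has at least two points, because $v_1'x$ is not constant on $\mathcal X$. This contradicts rigidity.

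By strict separation, there are $h\perp\mathcal A$ and $c>0$ with $h'g\ge c$ for all $g\in\mathcal G$. For $b=tv$ with $|v|=1$ and $0\le t\le2M$,

$$\sum_jh_je^{b'x_j}=t^2\sum_jh_jg_t(v'x_j)\ge c|b|^2.$$

Since $h\ne0$ and $\sum_jh_j=0$, the positive and negative parts of $h$ have the same positive total mass. Dividing them by this mass gives $u^+$ and $u^-$.

*3 implies 2:* A decomposition of $r$ in $\mathcal R_{\exp}$ gives $1=\sum_ic_ie^{b_i'x}$ on $\mathcal X$, with $c_i>0$. Choose $M>0$ with $2M\ge\max_i|b_i|$, and take the inner product with $u^+-u^-$. This gives $0\ge c_0\sum_ic_i|b_i|^2$. Thus every $b_i$ vanishes, and every term is proportional to $r$.

*2 implies 1:* Suppose that $A$ is linear and that $A\mathcal X=\{y_1,\dots,y_l\}$ is in convex position, with $l\ge2$. Choose $v_i$ such that $v_i'(y_j-y_i)<0$ for $j\ne i$. As $t\to\infty$, the matrix with entries $\exp\{tv_i'(y_j-y_i)\}$ tends to the identity. For large $t$ there are therefore $c_i>0$ with

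$$\sum_{i=1}^lc_i\exp\{tv_i'(Ax-y_i)\}=1\qquad(x\in\mathcal X).$$

Each term is log-linear and nonconstant. Multiplying by $r$ shows that $r$ is not extreme. ∎

### Proof of Theorem 3

Define $D$ and crossing with $r=r_\beta$, and let $\pi_\beta$ be the probability of crossing. Write $D_j=\exp(b_0+b'x_j)-1$, where $b_0=B_0-\beta_0$ and $b=B-\gamma$, so that $|b|\le2M$. Put $y^\pm=\sum_ju_j^\pm D_j$. By (7),

$$y^+-y^-\ge c_0e^{b_0}|b|^2\ge0. \tag{10}$$

Let $H(z,y)$ be the Lebesgue measure of $\{\lambda\in(0,1):(1-\lambda)z+\lambda y\ge0\}$. It is nondecreasing in $y$, and (3) gives

$$p^\pm(\beta)=\frac1k\sum_jE\,H(D_j,y^\pm).$$

So every subject contributes a nonnegative amount to $p^+-p^-$.

We next bound the contribution of a crossing subject. Let $\xi=\max_j|x_j|$. Since $b_0+b'x_j$ takes both signs, $|b_0|\le\xi|b|$. It follows that $e^{b_0}\ge e^{-2M\xi}$ and $\|D\|_\infty\le2\xi e^{4M\xi}|b|$. By (10),

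$$y^+-y^-\ge c_1\|D\|_\infty^2,\qquad c_1=c_0e^{-10M\xi}/(4\xi^2).$$

Let $\rho=\min(\max_jD_j,-\min_jD_j)$ for a crossing subject, and $\rho=0$ otherwise. When $zy<0$, we have $H(z,y)=\max(z,y)/(|z|+|y|)$, and hence

$$\frac{\partial H(z,y)}{\partial y}=\frac{|z|}{(|z|+|y|)^2}.$$

For a crossing subject and any nonzero $y\in[y^-,y^+]$, some $j$ satisfies $D_jy<0$ and $|D_j|\ge\rho$. Also $|y|\le\|D\|_\infty$. The nondecreasing function $\sum_jH(D_j,\cdot)$ therefore has derivative at least $\rho/(4\|D\|_\infty^2)$ almost everywhere on this interval. Its increment is at least $c_1\rho/4$, and so

$$p^+-p^-\ge c_1E(\rho)/(4k). \tag{11}$$

For $0<\eta\le1/2$, (A2) gives

$$\operatorname{pr}(0<\rho\le\eta)\le\sum_j\operatorname{pr}(|D_j|\le\eta)\le kL\log\frac{1+\eta}{1-\eta}\le4kL\eta.$$

Taking $\eta=\pi_\beta/(8kL)$ when $\pi_\beta>0$ yields $E(\rho)\ge\pi_\beta^2/(16kL)$. Together with (11),

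$$\pi_\beta\le8k(L/c_1)^{1/2}(p^+-p^-)^{1/2}. \tag{12}$$

It remains to pass from $\pi_\beta$ to $\pi$. By (A2), no $D_j$ vanishes, almost surely. For a subject who does not cross, the indicators of $D_j\ge0$, $j=1,\dots,k$, thus agree with each other and with that of $a'D\ge0$ for every $a\in\mathcal S$. Hence $|\operatorname{pr}(D_j\ge0)-p^-|\le\pi_\beta$.

The events $\{D_j\ge0\}=\{T_j\le1/r_j\}$ and $\{T_j\le Q_j\}$ are nested. Their symmetric difference therefore has probability at most $\pi_\beta+|p^--q|$. A union bound gives

$$\pi\le(k+1)\pi_\beta+k|p^--q|.$$

By (12), inequality (9) holds with $K_1=8k(k+1)(L/c_1)^{1/2}$. ∎

### Proof of Theorem 4

*Part 1:* We use the following inequality of Bitouzé et al. (1999). Let $\hat F$ be the Kaplan–Meier estimator of a distribution function $F$ from $m$ independent and identically distributed observations, independently censored with survival function $G$. There is an absolute constant $K_0$ such that, for all $z>0$,

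$$\operatorname{pr}\Big\{m^{1/2}\sup_tG(t)|\hat F(t)-F(t)|>z\Big\}\le2.5\exp(-2z^2+K_0z). \tag{13}$$

Condition on the first stage. In either arm, $\theta_i\le\tilde y$, and the variables $I(Y_i>\theta_i)/G(\theta_i)$ are independent, lie in $[0,L]$, and have mean $1-p^\pm(\hat\beta)$.

Along any path $T\ge\min_jT_j$, so $\operatorname{pr}(T>\tilde y)\ge1/L$. Ties between $T$ and $C$ have probability zero, so we may exchange their roles in (13). Outside an event whose probability is bounded by the right side of (13), we get $|\hat G^\pm-G|\le Lzm^{-1/2}$ on $[0,\tilde y]$. For large $m$ this implies $|1/\hat G^\pm-1/G|\le2L^3zm^{-1/2}$ there. Combining this with Hoeffding's inequality gives $K_2=K_2(\alpha,L)$ such that

$$\max_\pm|\hat p^\pm-p^\pm(\hat\beta)|\le K_2n^{-1/2} \tag{14}$$

with probability at least $1-\alpha$, uniformly over $\mathcal P$, for all large $n$. On this event, (9) at $\beta=\hat\beta$ gives $\pi\le\hat\pi$.

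Now take a distribution in $\mathcal P_0$. By Theorems 1 and 2 and (A2), the numbers $d_j=\log\{R_j/r_{\beta^o}(x_j)\}$ are almost surely all positive or all negative. By (4), they are positive with probability $q$. Thus $Q_j=1/r_{\beta^o}(x_j)$, the quantile being unique by (A2).

For $0<t\le1/L$, the distribution function of $T_j$ at $Q_je^{\pm t}$ differs from $q$ by at least $t/L$, and $Q_je^t\le\tilde y$. By (13) there is a constant $K$ such that, for large $n$, $\max_j|\log(\hat Q_j/Q_j)|\le Kn^{-1/2}$ with probability at least $1-\alpha$. On this event, the definition of $\hat\beta$ gives

$$\eta:=\max_j\big|\log\{r_{\hat\beta}(x_j)/r_{\beta^o}(x_j)\}\big|\le2Kn^{-1/2}.$$

Replacing $\beta^o$ by $\hat\beta$ changes none of the signs of the $d_j$ unless some $|d_j|\le\eta$. Hence $|p^\pm(\hat\beta)-q|\le2kL\eta$. Substituting this and (14) into (8) gives $\hat\pi\le K_3n^{-1/4}$ with probability at least $1-2\alpha$.

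*Part 2:* We use a symmetric two-point perturbation, as in the theory of finite mixtures (Chen, 1995). Write $r=r_{\beta^o}$. Choose a unit vector $v$ such that $z_j=v'x_j$ satisfy $z_1\ne z_2$, and recall that $\xi=\max_j|x_j|$. Let $P_\delta$ have the same censoring as $P_0$ and

$$R_j=r_je^{\sigma\delta z_j}/V,$$

where $\sigma=\pm1$ is an independent fair sign and $0\le\delta\le\delta_0=\xi^{-1}\log(5/4)$. The density of $\log V$ is bounded, continuous and positive. So all these distributions belong to $\mathcal P$ when $M$ and $L$ are large.

Under $P_\delta$, the event $T_j\le Q_j$ is the event $\log V\le t_j+\sigma\delta z_j$, where $t_j=\log(r_jQ_j)$. Its probability is $q=\operatorname{pr}(\log V\le0)$, which forces $|t_j|\le\delta\xi$. The thresholds for $j=1,2$ thus lie in $[-1,1]$. Their distance, averaged over $\sigma$, is at least $\delta|z_1-z_2|$. Consequently $\pi(P_\delta)\ge c_2\delta$ for some $c_2>0$.

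Fix any path. Put $z(t)=v'X(t)$, and let $\mu(t)=-\log(1-q)\,r\{X(t)\}$ be the hazard under $P_0$. The likelihood ratio of $T$ under $P_\delta$ relative to $P_0$ is $\{\ell(\delta)+\ell(-\delta)\}/2$, where

$$\ell(b)=\exp\Big[bz(T)-\int_0^T\{e^{bz(t)}-1\}\mu(t)\,dt\Big].$$

Under $P_0$, $\Lambda=\int_0^T\mu(t)\,dt$ is unit exponential. For $|b|\le\delta_0$, differentiation gives

$$|\ell''(b)|\le K(1+\Lambda)^2e^{\Lambda/4},$$

with $K$ depending only on $\xi$. The right side is square integrable. The linear terms in $\ell(\delta)+\ell(-\delta)$ cancel, so the chi-squared divergence is at most $K'\delta^4$, uniformly over paths.

The Kullback–Leibler divergence is no larger, and censoring cannot increase it. By the chain rule, it is at most $K'n\delta^4$ for the data of any sequential design. Take $\delta=c_3n^{-1/4}$ with $c_3$ small. Pinsker's inequality bounds the total variation distance by $\alpha$. Honesty at $P_\delta$ then gives $P_0(\tilde\pi\ge c_2\delta)\ge1-2\alpha$.

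*Part 3:* Let $C\le\bar t$ almost surely, so that $\bar t\ge\tilde y$. By Theorem 2, $r=r_{\beta^o}$ is not extreme. Apply the construction in Part 2 of Theorem 1, with $F$ the exponential distribution that defines $P_0$ and with $s_0=\bar t\max_jr_j\ge3$. Keep the censoring unchanged, and call the result $P_1$.

Under $P_1$, the vector $B$ takes finitely many values and each $\log T_j$ has a bounded density. By (6), $Q_j=1/r_j$, and this density agrees with its counterpart under $P_0$ within distance one of $\log Q_j$. Since $\kappa>0$, we also have $\operatorname{pr}(\min_jT_j>\tilde y)>0$. Hence $P_1\in\mathcal P$ for large $M$ and $L$. Moreover, $c=\pi(P_1)$ equals the crossing probability, which is positive.

By (6), $\min(T,\bar t)$ has the same distribution under $P_0$ and $P_1$ along every path. By induction over subjects, so do the data of any sequential design. Honesty at $P_1$ gives $P_0(\tilde\pi\ge c)\ge1-\alpha$. ∎

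## References

Barbe, P., Fougères, A.-L. and Genest, C. (2006). On the tail behavior of sums of dependent risks. *ASTIN Bull.* **36**.

Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.* **20**.

Bitouzé, D., Laurent, B. and Massart, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.* **35**.

Brathovde, M., Putter, H., Valberg, M. and Post, R. A. J. (2024). The causal interpretation of acceleration factors. arXiv:2409.01983.

Cartiaux, F.-B., Ehrlacher, A., Legoll, F., Libal, A. and Reygner, J. (2023). Probabilistic formulation of Miner's rule and application to structural fatigue. arXiv:2303.14504.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* **23**.

Cheung, K. C. (2010). Characterizing a comonotonic random vector by the distribution of the sum of its components. *Insurance Math. Econom.* **47**.

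Chu, C. W., Sit, T. and Ying, Z. (2025). Censored quantile regression with time-dependent covariates. *J. R. Statist. Soc. B*, doi:10.1093/jrsssb/qkaf042.

Dong, Y. and Shen, S. (2018). Testing for rank invariance or similarity in program evaluation. *Rev. Econ. Statist.* **100**.

Frandsen, B. R. and Lefgren, L. J. (2018). Testing rank similarity. *Rev. Econ. Statist.* **100**.

Gaillac, C. and Gautier, E. (2022). Adaptive estimation in the linear random coefficients model when regressors have limited variation. *Bernoulli* **28**.

Gorfine, M., Goldberg, Y. and Ritov, Y. (2017). A quantile regression model for failure-time data with time-dependent covariates. *Biostatistics* **18**, 132–146. We follow the version arXiv:1404.7595.

Gouriéroux, C., Laurent, J.-P. and Scaillet, O. (2000). Sensitivity analysis of values at risk. *J. Empir. Finance* **7**.

Heckman, J. J., Smith, J. and Clements, N. (1997). Making the most out of programme evaluations and social experiments. *Rev. Econ. Stud.* **64**.

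Hoderlein, S. and Mammen, E. (2007). Identification of marginal effects in nonseparable models without monotonicity. *Econometrica* **75**.

Liu, X. (2026). What do survival data identify about individuals? Latent mechanisms and sharp identified sets. arXiv:2603.24276.

Robins, J. M. and Tsiatis, A. A. (1992). Semiparametric estimation of an accelerated failure time model with time-dependent covariates. *Biometrika* **79**.

Wang, R. and Zitikis, R. (2021). An axiomatic foundation for the expected shortfall. *Manag. Sci.* **67**.

Ying, Z., Jung, S. H. and Wei, L. J. (1995). Survival analysis with median regression models. *J. Am. Statist. Assoc.* **90**.
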